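\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\z}{\mathbf{z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{trace}

\title{A Short Proof of Exactness for the Semidefinite Relaxation of Gramian Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skau and Szanto proved that trace minimization over moment matrices is solved by the matrix of a Gramian tensor decomposition whenever a certain subresultant matrix has full row rank. They also listed dimensions, orders and ranks for which this condition can be met. We give a short proof of their theorem that relies on no outside result. The Cauchy--Schwarz inequality and interpolation replace the dual semidefinite program, and the substitution $y\mapsto 1/y$ replaces the strong Lefschetz theorem. The proof also shows that the optimum is unique. As a supplement, we verify the hypothesis for generic real points.
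\end{abstract}

\section{Introduction}

\subsection{Background}

Fix $n,d\geq 1$. Inside $R=\R[x_1,\dots,x_n]$, write $R_k$ for the polynomials of degree at most $k$ and $R_{=k}$ for the forms of degree $k$. Real symmetric tensors of order $2d$ on $\R^{n+1}$ correspond to elements of $R_{2d}$, and we work with the polynomials throughout.

\begin{definition}
A \emph{Gramian decomposition} of $p\in R_{2d}$ is a shortest expression of $p$ as a positive combination of $2d$-th powers of elements of $R_1$. Its length is the \emph{Gramian rank} of $p$.
\end{definition}

With the normalization used in \cite{SS}, such a combination reads
\begin{equation}\label{eq:decomp}
p=\sum_{j=1}^r\lambda_j\,(1+\z_j\cdot x)^{2d},\qquad \z_j\in\R^n,\quad \lambda_j>0 .
\end{equation}
The coefficients of $p$ give the moments of the weighted points $\z_j$ up to degree $2d$. Skau and Szanto \cite{SS} proposed to find the moments of the next two degrees, from which the points can be computed, by minimizing the trace of a positive semidefinite moment matrix. Their main result \cite[Theorem 19, Corollary 20, Proposition 22]{SS} has two parts: an algebraic condition under which the true moments are optimal, and a list of triples $(n,d,r)$ for which the condition holds under a maximality assumption. Both parts are contained in Theorem~\ref{thm:main} below.

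This paper makes three contributions.
\begin{itemize}
\item We prove the first part by comparing an arbitrary feasible matrix directly with the true one (Section~\ref{sec:opt}). Their difference turns out to be positive semidefinite, which gives optimality and uniqueness together.
\item We prove the second part from the fact that a nonzero polynomial cannot vanish at a point to an order exceeding its degree (Section~\ref{sec:cases}).
\item We show that generic real points satisfy the condition, in all the listed cases and in further cases for every $n$ and $d$ (Section~\ref{sec:generic}). This supplement is not needed for Theorem~\ref{thm:main}.
\end{itemize}

\subsection{Related Work}

The only earlier proof of the theorem that we know is the one in \cite{SS}. It writes the dual program in an adapted orthogonal basis, converts dual solutions into sums of squares, restricts their shape so as to obtain a linear system, and identifies the matrix of that system as a subresultant matrix. The list of cases is then derived from the strong Lefschetz property of $R/\langle x_1^d,\dots,x_n^d\rangle$, together with the symmetry and unimodality of its Hilbert function. We keep the two test systems of forms chosen in \cite{SS}, and their pigeonhole argument for the first system. The other steps are not used.

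The tools of Section~\ref{sec:opt} are standard in the work of Curto and Fialkow on the truncated moment problem \cite{CF96,CF13}: column relations persist in positive extensions, they can determine the next moments, and a flat extension has zero Schur complement. Moment extension was brought to tensor decomposition in \cite{BCMT}. Shi, Lindberg and Kileel \cite{SLK} study when the missing moments are determined by linear equations. Kang and Yang \cite{KY} recover on the order of $n^d$ generic points by a different convex method.

The statement of Lemma~\ref{lem:powers} is known. It follows from the strong Lefschetz theorem for monomial complete intersections, which Stanley \cite{St} proved by the hard Lefschetz theorem and Watanabe \cite{Wa} by representations of $\mathfrak{sl}_2$. Elementary proofs appear in \cite{RRR,PT}. Our argument is a bare-hands instance of the duality of Emsalem and Iarrobino \cite{EI}, followed by one standard Cremona transformation. That combination is an established tool for powers of linear forms \cite{MMN,NT}. In the case at hand it reduces to a single identity.

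Section~\ref{sec:generic} uses the classical Lagrange basis on the lattice points of a simplex \cite{Ni}, in the spirit of Hartshorne's lifting of monomial ideals \cite{Ha}. Leading forms of the equations of closely related lattice sets are computed in \cite{LM}. The ideal generated by the degree $d$ equations of general points is studied in \cite{GKT}.

\section{Preliminaries}

We identify a polynomial with its coefficient vector. The \emph{moment matrix} of a linear functional $L$ on $R_{2k}$ is
\[
X=\big[L(x^{\alpha+\beta})\big]_{|\alpha|,|\beta|\leq k},
\qquad\text{so that}\qquad f^TXg=L(fg)\quad\text{for } f,g\in R_k .
\]
Thus $X\succeq0$ means that $L(g^2)\geq0$ for all $g\in R_k$.

Given \eqref{eq:decomp}, put
\[
L_0(f)=\sum_{j=1}^r\lambda_jf(\z_j),
\]
and let $M_k$ be the moment matrix of $L_0$ on $R_{2k}$. For $|\alpha|\leq 2d$, the coefficient of $x^\alpha$ in $p$ is a multinomial coefficient times $L_0(x^\alpha)$. Knowing $p$ is therefore the same as knowing $L_0$ on $R_{2d}$.

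Let $V_d=[\z_j^\alpha]_{j\leq r,\,|\alpha|\leq d}$ be the Vandermonde matrix. The standing assumption of \cite{SS} is
\begin{equation}\label{eq:interp}
\rank V_d=r .
\end{equation}
It says that any values at $\z_1,\dots,\z_r$ can be interpolated by an element of $R_d$.

Under \eqref{eq:interp}, both $M_d$ and $M_{d+1}$ have rank $r$, so $M_{d+1}$ has the least rank of any extension of $M_d$. Moreover $r$ is the Gramian rank of $p$, because a decomposition with $s$ terms writes $M_d$ as a sum of $s$ matrices of rank one.

\section{Relaxation and Main Theorem}

\begin{definition}[{\sc Trace relaxation} {\cite[Definition 6]{SS}}]
The feasible set $\cP$ consists of the positive semidefinite moment matrices of functionals $L$ on $R_{2d+2}$ that agree with $L_0$ on $R_{2d}$. The optimal set $\cP^*$ consists of the elements of $\cP$ of least trace.
\end{definition}

Clearly $M_{d+1}\in\cP$. Assume \eqref{eq:interp}. The polynomials of $R_d$ that vanish at all the $\z_j$ then form a space of dimension
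\[
t=\binom{n+d}{d}-r .
\]
Let $f_1,\dots,f_t$ be a basis of this space, and let $h_i\in R_{=d}$ be the degree $d$ part of $f_i$, which may be zero. The condition of Skau and Szanto is
\begin{equation}\label{eq:S}
\langle h_1,\dots,h_t\rangle_{2d+1}=R_{=2d+1}.
\end{equation}
The left side is the span of the products $x^\alpha h_i$ with $|\alpha|=d+1$. These products are the columns of the \emph{subresultant matrix}, so \eqref{eq:S} says that this matrix has full row rank. Call $h_1,\dots,h_t$ \emph{maximal} if no $t$ forms of degree $d$ give the left side a larger dimension.

\begin{theorem}\label{thm:main}
Let $p$ be as in \eqref{eq:decomp}, and assume \eqref{eq:interp}.
\begin{enumerate}
\item[(a)] If \eqref{eq:S} holds, then $X\succeq M_{d+1}$ for every $X\in\cP$. In particular, $\cP^*=\{M_{d+1}\}$.
\item[(b)] If $h_1,\dots,h_t$ is maximal, then \eqref{eq:S} holds in each of the following cases:
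\begin{enumerate}
\item[(i)] $t\geq n$ and $n(d-1)\leq 2d$;
\item[(ii)] $t\geq n+1$ and $(n+1)(d-1)\leq 4d+1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Corollary 20 of \cite{SS} is the assertion $M_{d+1}\in\cP^*$ in (a). Solving the inequalities in (b) for $d$ gives the following table. For $t=n$ and $t=n+1$ it is exactly the list in Proposition 22 of \cite{SS}.
\[
\begin{array}{c|cccccc}
 & n=2 & n=3 & n=4 & n=5 & n=6,7,8 & n\geq 9\\ \hline
\text{(i)} & \text{all } d & d\leq3 & d\leq2 & d=1 & d=1 & d=1\\
\text{(ii)} & \text{all } d & \text{all } d & d\leq6 & d\leq3 & d\leq2 & d=1
\end{array}
\]

\section{Proof of Optimality}\label{sec:opt}

Positivity leaves no freedom in the moments of degree $2d+1$. Once these are fixed, the moment matrix can only increase.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $X\in\cP$, with functional $L$. Since $f_i^2\in R_{2d}$, we have $L(f_i^2)=L_0(f_i^2)=0$. The Cauchy--Schwarz inequality for $X\succeq0$ then gives
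\[
L(f_ig)=0=L_0(f_ig)\qquad\text{for all } g\in R_{d+1}.
\]
By \eqref{eq:S}, these products $f_ig$ together with $R_{2d}$ span $R_{2d+1}$. Hence $L=L_0$ on $R_{2d+1}$.

Now let $g\in R_{d+1}$. By \eqref{eq:interp}, some $u\in R_d$ agrees with $g$ at every $\z_j$, and so $L_0((g-u)^2)=0$. The polynomials $g^2$ and $(g-u)^2$ differ by an element of $R_{2d+1}$. Therefore
\[
g^T(X-M_{d+1})\,g=(L-L_0)(g^2)=(L-L_0)\big((g-u)^2\big)=L\big((g-u)^2\big)\geq0 .
\]
Thus $X-M_{d+1}\succeq0$, and its trace is positive unless $X=M_{d+1}$.
\end{proof}

\begin{remark}
The proof needs no certificate, but the certificate criteria of \cite[Theorems 9, 12, 14]{SS} are also immediate in this notation. Each of their hypotheses provides, directly or through a Gram matrix, a sum of squares $q\in R_{2d+2}$ with $L_0(q)=0$ and $q-\sum_{|\alpha|=d+1}x^{2\alpha}\in R_{2d}$. For every $X\in\cP$ we then have
\[
\tr X-\tr M_{d+1}=(L-L_0)(q)=L(q)\geq0 .
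\]
\end{remark}

\section{Cases When $M_{d+1}$ is Optimal}\label{sec:cases}

From now on $x_0$ denotes the linear form $-(x_1+\dots+x_n)$, so that $x_0+x_1+\dots+x_n=0$.

\begin{lemma}\label{lem:powers}
If $2m>(n+1)(d-1)$, then $\langle x_0^d,x_1^d,\dots,x_n^d\rangle_m=R_{=m}$.
\end{lemma}

\begin{proof}
Otherwise some nonzero linear functional $\varphi$ on $R_{=m}$ vanishes on the left side. In independent variables $y_0,\dots,y_n$, define
\[
F(y)=\varphi\big((y_0x_0+\dots+y_nx_n)^m\big)
=\sum_{\alpha_0+\dots+\alpha_n=m}\frac{m!}{\alpha_0!\cdots\alpha_n!}\,\varphi(x_0^{\alpha_0}\cdots x_n^{\alpha_n})\,y^\alpha .
\]
By the choice of $\varphi$, this is a nonzero form of degree $m$ in which every exponent is at most $d-1$. Hence
\[
G(y)=(y_0\cdots y_n)^{d-1}\,F\Big(\frac1{y_0},\dots,\frac1{y_n}\Big)
\]
is a nonzero polynomial of degree $(n+1)(d-1)-m$, which is less than $m$.

Since $x_0+\dots+x_n=0$, subtracting $1$ from all the arguments of $F$ does not change its value. So
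\[
G(y)=(y_0\cdots y_n)^{d-1}\,F\Big(\frac{1-y_0}{y_0},\dots,\frac{1-y_n}{y_n}\Big).
\]
As $F$ is homogeneous of degree $m$, this shows that $G$ vanishes to order at least $m$ at $(1,\dots,1)$. That is impossible for a nonzero polynomial of degree less than $m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By maximality, it suffices to exhibit at most $t$ forms of degree $d$ whose ideal contains $R_{=2d+1}$. In case (i), take $x_1^d,\dots,x_n^d$: every monomial in $x_1,\dots,x_n$ of degree $2d+1>n(d-1)$ is divisible by one of them. In case (ii), take $x_0^d,\dots,x_n^d$ and apply Lemma~\ref{lem:powers} with $m=2d+1$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Generic Points}\label{sec:generic}

In \cite{SS} maximality is a hypothesis. The forms $h_i$ are determined by the points and cannot be chosen freely, so a further argument is needed to see that generic points satisfy it. We supply one by realizing the test systems above with integer points.

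\begin{proposition}\label{prop:generic}
Let $r\geq1$ and $t=\binom{n+d}{d}-r$. Assume (i) or (ii) of Theorem~\ref{thm:main}, or
\[
\textup{(iii)}\qquad t\geq\binom{\lfloor n/2\rfloor+d-1}{d}+\binom{\lceil n/2\rceil+d-1}{d}.
\]
Then \eqref{eq:interp} and \eqref{eq:S} hold for all $(\z_1,\dots,\z_r)\in\R^{nr}$ outside the zero set of a nonzero polynomial. For these points and all positive weights, $\cP^*=\{M_{d+1}\}$.
\end{proposition}

\begin{proof}
Let $A=\{\alpha\in\N^{n+1}:\alpha_0+\dots+\alpha_n=d\}$, a set with $r+t$ elements. There is a subset $E\subset A$ of size $t$ such that the ideal generated by the forms $x_0^{\alpha_0}\cdots x_n^{\alpha_n}$, $\alpha\in E$, contains $R_{=2d+1}$. In cases (i) and (ii), let $E$ include the exponents of the powers used in Section~\ref{sec:cases}. In case (iii), split $x_1,\dots,x_n$ into groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and include all monomials of degree $d$ that involve only one group. This suffices because a monomial of degree $2d+1$ has degree at least $d$ in one of the groups.

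To each $\alpha\in A$ attach the point $\mathbf a_\alpha=(\alpha_1,\dots,\alpha_n)$ and the polynomial
\[
b_\alpha=\binom{d+x_0}{\alpha_0}\binom{x_1}{\alpha_1}\cdots\binom{x_n}{\alpha_n}\in R_d .
\]
For $\beta\in A$ we have $b_\alpha(\mathbf a_\beta)=\prod_{i=0}^n\binom{\beta_i}{\alpha_i}$. This is $1$ if $\beta=\alpha$. Otherwise some $\beta_i<\alpha_i$, and it is $0$. Hence the $r$ points $\mathbf a_\beta$, $\beta\in A\setminus E$, satisfy \eqref{eq:interp}, and the $b_\alpha$, $\alpha\in E$, can serve as $f_1,\dots,f_t$. The degree $d$ part of $b_\alpha$ is a nonzero multiple of $x_0^{\alpha_0}\cdots x_n^{\alpha_n}$, so these points satisfy \eqref{eq:S} as well.

Now let the points vary. Choose an $r\times r$ minor $\Delta$ of $V_d$ that is nonzero at the configuration just constructed. Wherever $\Delta\neq0$, Cramer's rule gives a basis $f_1,\dots,f_t$ of $\ker V_d$ whose coefficients are polynomials in the points. Condition \eqref{eq:S} does not depend on the basis, so the resulting subresultant matrix has a minor $\Delta'$ of size $\dim R_{=2d+1}$ that is nonzero at the same configuration. Both \eqref{eq:interp} and \eqref{eq:S} hold wherever $\Delta\Delta'\neq0$, and Theorem~\ref{thm:main}(a) applies.
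\end{proof}

For fixed $d\geq2$ and $n\to\infty$, case (iii) covers all ranks up to $\big(1-2^{1-d}+o(1)\big)\binom{n+d}{d}$.

\subsection{Future Work}

We have not determined, for general $n$ and $d$, the least $t$ for which generic points satisfy \eqref{eq:S}. The method also says nothing about the examples of \cite[Section 7]{SS}. There $t<n$, condition \eqref{eq:S} fails, and optimality depends on the position of the points.

\section{Conclusion}

The subresultant condition fixes the moments of degree $2d+1$ on the whole feasible set, and interpolation then makes $M_{d+1}$ the least feasible matrix in the semidefinite order. In particular, the trace could be replaced by $\tr(CX)$ for any positive definite $C$. The cases listed by Skau and Szanto come from two degree counts, one for a monomial and one for a reciprocal polynomial.

\end{document}
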